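# An Exponent-Centered Approach to Marked Spectrum Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed geodesic in negative curvature has a length and a set of Lyapunov exponents. Rigidity from lengths has been studied for decades. Butler asked to what extent the exponents determine the manifold, but the known answers only concern metrics whose exponents resemble those of a symmetric space. We treat arbitrary metrics, using an idea from stream learning: averages over time windows reveal the durations of the windows unless all averages coincide. We prove that the marked Lyapunov exponents determine a negatively curved surface up to isometry, with constant curvature as the only exception. Their ranking alone determines it up to scale. In every dimension, and for every transitive Anosov flow, the sums of the positive exponents determine all periods with a Lipschitz estimate, provided these sums are not constant. This yields local rigidity in higher dimensions and removes the hypothesis on periods from the smooth classification of three-dimensional Anosov flows with non-constant exponents.

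## 1 Introduction

On a closed negatively curved manifold, each non-trivial free homotopy class contains exactly one closed geodesic. The Burns–Katok conjecture [6] predicts that the lengths of these geodesics, marked by their classes, determine the metric. This holds for surfaces [11, 25] and locally in all dimensions [15].

Each closed geodesic also has Lyapunov exponents, the rates at which nearby geodesics separate from it. Butler [7, Section 1] asked to what extent they determine the manifold. He showed that they characterize locally symmetric spaces of dimension at least three within their homotopy type [7], and that they detect constant curvature [8]. Nina Zarate and Romaña [23] treated surfaces on which all closed geodesics have the same exponent. To our knowledge, no metric outside the locally symmetric ones was known to be determined by its exponents.

The difficulty is that an exponent is a quotient, expansion divided by length, and neither part is observed. As noted in [7], the exponents of an orbit do not reveal its length. Results that cover non-symmetric metrics therefore start from unnormalized data, such as lengths or integrals of weights [13]. The Poincaré determinants studied in [9] are unnormalized as well.

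Hinder, Vaquet, Komnick and Hammer [17] met the same loss of normalization in their model of data streams, which records one distribution for each time window. The distribution of a union of two disjoint windows is a convex combination of the two parts. If the parts differ, the coefficient gives the ratio of their durations. If they agree, both can be compared with a third window. Hence a stream with *drift* determines its own time measure [17, Proposition 3]. Related uniqueness arguments occur in decision theory [3, 4].

We apply this idea with periodic orbits as windows, concatenation as union, and the exponent as the observed average. It recovers the lengths up to a common factor, which thermodynamic formalism then fixes. This settles the marked form of Butler's question for surfaces. In higher dimensions it gives a local answer and reduces the global question to the Burns–Katok conjecture. On surfaces we also prove that the exponents of different metrics are independent, so that even their order identifies the metric.

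Section 2 collects the background. Section 3 sets up the window model (Section 3.1), recovers the lengths (Section 3.2), and proves independence (Section 3.3). We then give a reconstruction formula (Section 4), examples (Section 5), and remaining questions (Section 6). The proofs are in Section 7.

## 2 Preliminary Notes: Anosov Flows and Lyapunov Exponents

All manifolds are closed and connected, all surfaces are orientable, and all metrics and flows are $C^\infty$. An *orbit equivalence* is a homeomorphism taking oriented orbits to oriented orbits.

**Definition 1 (Period, Expansion, Marked Lyapunov Spectrum, Drift).** Let $\phi$ be a transitive Anosov flow with unstable bundle $E^u$, and put
$$\psi(x)=\frac{d}{dt}\Big|_{t=0}\log\big|\det D\phi^t|_{E^u(x)}\big|.$$
For a periodic orbit $c$, let $\ell(c)$ be its *period* and $u(c)=\int_c\psi$ its *expansion*. The *marked Lyapunov spectrum* is the function
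$$\chi(c)=u(c)/\ell(c).$$
The flow has *drift* if $\omega:=\sup\chi-\inf\chi$ is positive.

Thus $\chi(c)$ is the sum of the positive exponents of $c$. We never use the individual exponents, so our hypotheses are weaker than equality of full spectra. The function $\psi$ is Hölder continuous, and $0<\inf\chi\le\sup\chi<\infty$.

For a negatively curved metric $g$ we write $\ell_g,u_g,\chi_g$ for the invariants of its geodesic flow, viewed as functions on the non-trivial conjugacy classes of the fundamental group. Any two such flows over the same manifold admit an orbit equivalence that respects these classes [14]. We call $g_1,g_2$ *homothetic* if $g_2=\kappa^2f^*g_1$ for some $\kappa>0$ and some diffeomorphism $f$ homotopic to the identity. If $\kappa=1$, we call them *marked isometric*.

We use the following results.

* **(F1)** For a transitive Anosov flow, the normalized measures on periodic orbits are weak-* dense among the invariant probability measures [10, 28].
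* **(F2)** Every invariant probability measure $m$ has entropy $h(m)\le\int\psi\,dm$. Equality holds for exactly one $m$, which for geodesic flows is the Liouville measure [5]. The series $\sum_c e^{-s\,u(c)}$ over primitive periodic orbits converges for $s>1$ and diverges for $s<1$ [26].
* **(F3)** Negatively curved metrics on a surface with $\ell_{g_1}=\ell_{g_2}$ are marked isometric [11, 25].
* **(F4)** In dimension $d$, for $N>3d/2+8$, every negatively curved $g_1$ has a $C^N$-neighborhood in which $\ell_{g_2}=\ell_{g_1}$ implies that $g_2$ is isometric to $g_1$ [15].
* **(F5)** Orbit equivalent transitive Anosov flows on 3-manifolds are smoothly conjugate if corresponding periodic orbits have the same periods and the same stable and unstable exponents [19, 20, 27].
* **(F6)** If the Liouville measure of a negatively curved metric has maximal entropy, the metric is locally symmetric. For surfaces this is Katok's theorem [18]. In dimension at least three it is the main theorem of the recent preprint [24].

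The preprint [24] enters only in the case without drift of Theorem 2, parts 2 and 3.

## 3 A Window Inspired Framework

### 3.1 A Formal Model of Periodic Orbits as Windows

Let $\phi_1,\dots,\phi_k$ be transitive Anosov flows, with fixed orbit equivalences from $\phi_1$ to the others. We use these to identify the periodic orbits, and write $\ell_i,u_i,\chi_i$ for the invariants of $\phi_i$.

**Definition 2 (Window Space).** For a periodic orbit $c$ put
$$v(c)=\big(\ell_1(c),u_1(c),\dots,\ell_k(c),u_k(c)\big)\in\mathbb R^{2k}.$$
The *window space* $\mathcal W$ is the closure of the set of all $v(c)/\ell_1(c)$. We also write $\ell_i,u_i$ for the coordinates of $\mathbb R^{2k}$, and $\chi_i=u_i/\ell_i$.

A point of $\mathcal W$ describes a window of duration one for the first flow. Its other coordinates record the durations for the other flows and the expansions. The next statement plays the role of the union axiom of [17].

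**Proposition 1.** *The set $\mathcal W$ is compact and convex, and every $\ell_i$ is positive on it. For $v,w\in\mathcal W$ and $t\in[0,1]$,*
$$\chi_i\big(tv+(1-t)w\big)=\frac{t\,\ell_i(v)\,\chi_i(v)+(1-t)\,\ell_i(w)\,\chi_i(w)}{t\,\ell_i(v)+(1-t)\,\ell_i(w)}.\tag{1}$$

### 3.2 Connection to the Marked Length Spectrum

The periods appear in (1) as weights. We recover them in two steps: first their ratios, then the scale. Take $k=2$, let $\omega$ be the drift of $\phi_1$, and put
$$\varepsilon=\sup_c|\chi_1(c)-\chi_2(c)|,\qquad \chi_{\min}=\min\{\inf\chi_1,\inf\chi_2\}.$$

**Proposition 2.** *If $\omega>0$ and $\varepsilon\le\omega/8$, then $\log(\ell_2/\ell_1)$ varies by at most $44\,\varepsilon/\omega$ on $\mathcal W$.*

For general averages the common factor cannot be recovered. For exponents it can, because (F2) normalizes the expansion.

**Proposition 3.** *There is a point $z\in\mathcal W$ with $u_1(z)=u_2(z)$.*

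Together these give the following.

**Theorem 1.** *Let $\phi_1,\phi_2$ be orbit equivalent transitive Anosov flows in any dimension. If $\omega>0$ and $\varepsilon\le\omega/8$, then every periodic orbit $c$ satisfies*
$$\left|\log\frac{\ell_2(c)}{\ell_1(c)}\right|\le\left(\frac{44}{\omega}+\frac1{\chi_{\min}}\right)\varepsilon .$$
*In particular, if $\chi_1=\chi_2$ and this function is not constant, then $\ell_1=\ell_2$.*

The classical theorem (F5) requires both periods and exponents. Gogolev and Rodriguez Hertz [13] removed the hypothesis on exponents for volume preserving flows other than constant roof suspensions. Theorem 1 removes the other hypothesis, and does not need an invariant volume.

**Corollary 1.** *Suppose two orbit equivalent transitive Anosov flows on 3-manifolds have the same stable and unstable exponents on corresponding periodic orbits. If at least one of these two exponents depends on the orbit, the flows are smoothly conjugate.*

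For geodesic flows we obtain our answer to Butler's question.

**Theorem 2.** *Let $g_1,g_2$ be negatively curved metrics on $M$ with $\chi_{g_1}=\chi_{g_2}$.*

1. *If $M$ is a surface, then $g_1$ and $g_2$ are marked isometric or have the same constant curvature.*
2. *If $\dim M\ge3$, then $\ell_{g_1}=\ell_{g_2}$.*
3. *If $\dim M\ge3$ and $g_2$ lies in the neighborhood of $g_1$ given by (F4), then the metrics are isometric.*

### 3.3 Independence of Different Surfaces

Theorem 2 excludes the relation $\chi_{g_2}=\chi_{g_1}$ between different surfaces of variable curvature. It leaves room for other relations, such as $\chi_{g_2}=F(\chi_{g_1})$. Formula (1) cannot exclude these, because replacing $\ell$ and $u$ by positive linear combinations preserves (1) and changes $\chi$ by a fractional linear map. This is the ambiguity found by Bolker [4]. On surfaces it does not occur, and there are no relations among larger families either.

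**Theorem 3.** *Let $g_1,\dots,g_k$ be pairwise non-homothetic metrics of non-constant negative curvature on a surface. Then the closure $J$ of*
$$\big\{(\chi_{g_1}(c),\dots,\chi_{g_k}(c))\ :\ c\text{ a non-trivial class}\big\}\subset\mathbb R^k$$
*is the closure of a non-empty open set.*

It follows that the numerical values of the exponents are not needed. Their order within an arbitrarily narrow band is enough.

**Corollary 2.** *Let $g_1,g_2$ be negatively curved metrics on a surface, with $g_1$ of non-constant curvature. Let $I$ be an open interval containing a value of $\chi_{g_1}$. Suppose that*
$$\chi_{g_1}(c)<\chi_{g_1}(c')\ \Longrightarrow\ \chi_{g_2}(c)<\chi_{g_2}(c')$$
*whenever $\chi_{g_1}(c),\chi_{g_1}(c')\in I$. Then $g_1$ and $g_2$ are homothetic.*

## 4 An Algorithmic Approach

Theorem 1 compares two given flows. For geodesic flows the lengths can also be expressed directly in terms of the exponents, since windows can be joined by multiplying group elements.

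**Proposition 4.** *Let $(M,g)$ be negatively curved, and let $a,b\in\pi_1(M)$ be non-trivial with $\chi_g(a)\ne\chi_g(b)$. Then, as $n\to\infty$,*
$$\frac{\ell_g(b)}{\ell_g(a)}=\frac{\chi_g(a)-\chi_g(a^nb^n)}{\chi_g(a^nb^n)-\chi_g(b)}+O(1/n).\tag{2}$$

This leads to the following procedure, whose last two steps involve limits.

**Algorithm 1 (Lengths from a non-constant $\chi_g$).**

1. Choose $a_0,a_1$ with $\chi_g(a_0)\ne\chi_g(a_1)$.
2. The exponent of any class $c$ differs from at least one of these two values. Apply (2) once or twice to obtain $\tilde\ell(c)=\ell_g(c)/\ell_g(a_0)$.
3. Let $s_0$ be the abscissa of convergence of $\sum_c\exp\big(-s\,\chi_g(c)\,\tilde\ell(c)\big)$, summed over primitive classes. Return $s_0\tilde\ell$.

Since $\chi_g\tilde\ell=u_g/\ell_g(a_0)$, (F2) gives $s_0=\ell_g(a_0)$. The output is therefore $\ell_g$.

## 5 Examples

### 5.1 The Need for Drift

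Every metric of curvature $-1$ on a surface has $\chi\equiv1$. All points of Teichmüller space thus share one spectrum, so the exception in Theorem 2 is necessary.

The estimate in Theorem 1 must also depend on $\omega$. Take hyperbolic metrics $h_1,h_2$ with $\ell_{h_1}\ne\ell_{h_2}$, and metrics $g_t$ of non-constant curvature converging to $h_1$ in $C^2$. Comparison of Jacobi fields gives $\chi_{g_t}\to1=\chi_{h_2}$ uniformly, whereas $\ell_{g_t}\to\ell_{h_1}$.

### 5.2 Application to Curvature Averages

The proofs of Propositions 1 and 2 use only the continuity of $\psi$, so they apply to any continuous observable. For example, suppose two negatively curved metrics on a surface have the same mean Gaussian curvature along corresponding closed geodesics, and that the first has non-constant curvature.

These means are not constant, since a smooth function on the surface with zero integral along every closed geodesic vanishes [16]. By Proposition 2 and (F3), the metrics are homothetic. Scaling lengths by $\kappa$ multiplies the means by $\kappa^{-2}$, so the metrics are marked isometric.

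## 6 Concluding Remarks and Future Work

The exponent of a single orbit does not give its length, but the marked family of exponents gives all lengths as soon as it is not constant. For surfaces this classifies negatively curved metrics both by their exponents and by the order of their exponents.

We have not proved global isometry in dimension at least three. By Theorem 2 it holds for every metric that is determined by its marked length spectrum. We also do not know whether Theorem 3 extends to higher dimensions, since its proof uses a planar normal form.

## 7 Proofs

### 7.1 Proof of Proposition 1

Let $H_i$ be the orbit equivalence from $\phi_1$ to $\phi_i$. Write
$$H_i(\phi_1^tx)=\phi_i^{\tau_i(x,t)}(H_ix),$$
where $\tau_i$ is a continuous additive cocycle, strictly increasing in $t$. For a continuous function $f$ on the phase space of $\phi_i$, put
$$A(x,t)=\int_0^{\tau_i(x,t)}f(\phi_i^sH_ix)\,ds,\qquad \hat f(x)=A(x,1).$$
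Let $x$ lie on a periodic orbit $c$ with $\ell_1(c)=L$. Then $A(x,t+L)-A(x,t)=\int_{H_ic}f$ for all $t$. Hence
$$\int_c\hat f=\int_0^L\big(A(x,t+1)-A(x,t)\big)dt=\int_0^1\big(A(x,t+L)-A(x,t)\big)dt=\int_{H_ic}f.$$

Applying this to $f=1$ and $f=\psi_i$ for each $i$ gives a continuous $\mathbb R^{2k}$-valued function $\Phi$ with $v(c)=\int_c\Phi$. By (F1),
$$\mathcal W=\Big\{\int\Phi\,dm\ :\ m\text{ a }\phi_1\text{-invariant probability measure}\Big\},$$
which is compact and convex. On this set $\ell_i\ge\min_x\tau_i(x,1)>0$. Formula (1) follows from the linearity of $\ell_i$ and $u_i$. ∎

### 7.2 Proof of Proposition 2

This is a quantitative version of the comparison of weights in [17, Lemma 3]. On $\mathcal W$ we have $\ell_1=1$ and, by continuity, $|\chi_1-\chi_2|\le\varepsilon$. Put $r=\log\ell_2$.

Let $v,w\in\mathcal W$ satisfy $\Delta:=|\chi_1(v)-\chi_1(w)|\ge\omega/2$. Set
$$q=\sqrt{\ell_2(v)/\ell_2(w)},\qquad t=\frac1{1+q},\qquad s=\frac q{1+q}.$$
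The point $z=tv+(1-t)w$ lies in $\mathcal W$, and (1) gives
$$\chi_1(z)=t\chi_1(v)+(1-t)\chi_1(w),\qquad \chi_2(z)=s\chi_2(v)+(1-s)\chi_2(w).$$
Replacing $\chi_2$ by $\chi_1$ changes each side of the second identity by at most $\varepsilon$. Thus $|s-t|\Delta\le2\varepsilon$, that is,
$$\tanh\frac{|r(v)-r(w)|}4=\frac{|q-1|}{q+1}\le\frac{2\varepsilon}\Delta\le\frac12 .$$
Since $\operatorname{artanh}x\le1.1x$ on $[0,1/2]$, we obtain
$$|r(v)-r(w)|\le 8.8\,\varepsilon/\Delta.\tag{3}$$

Let $v_-$ and $v_+$ minimize and maximize $\chi_1$ on $\mathcal W$. By (3), $|r(v_+)-r(v_-)|\le8.8\,\varepsilon/\omega$. For any $v\in\mathcal W$, the value $\chi_1(v)$ differs by at least $\omega/2$ from one of $\chi_1(v_\pm)$. So $r(v)$ is within $17.6\,\varepsilon/\omega$ of one of $r(v_\pm)$. The oscillation of $r$ is therefore at most $(17.6+8.8+17.6)\,\varepsilon/\omega=44\,\varepsilon/\omega$. ∎

### 7.3 Proof of Proposition 3

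Suppose $u_2-u_1$ has no zero on $\mathcal W$. As $\mathcal W$ is connected, the sign is constant. The two signs are treated in the same way, so assume $u_2>u_1$. By compactness there is $\eta>0$ with $u_2(c)\ge(1+\eta)u_1(c)$ for every periodic orbit. For $1/(1+\eta)<s<1$ we get
$$\sum_ce^{-s\,u_2(c)}\le\sum_ce^{-s(1+\eta)u_1(c)}.$$
By (F2) the left side diverges and the right side converges, a contradiction. ∎

### 7.4 Proof of Theorem 1, Corollary 1 and Theorem 2

*Theorem 1.* At the point $z$ of Proposition 3 we have $\ell_2(z)/\ell_1(z)=\chi_1(z)/\chi_2(z)$. The logarithm of this number is at most $\varepsilon/\chi_{\min}$ in absolute value. Now apply Proposition 2. ∎

*Corollary 1.* After reversing time in both flows if necessary, the unstable exponent is not constant. Theorem 1 shows that the periods agree, and (F5) applies. ∎

*Theorem 2.* If the common spectrum is not constant, Theorem 1 gives $\ell_{g_1}=\ell_{g_2}$. All three parts then follow, using (F3) and (F4).

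Suppose it equals a constant $\chi_0$. By (F1), $\int\psi_i\,dm=\chi_0$ for every invariant probability measure of the $i$-th flow. By (F2), both Liouville measures have maximal entropy. By (F6), both metrics are locally symmetric. On a surface they thus have constant curvature $-\chi_0^2$. In higher dimensions they are homothetic by Mostow rigidity [22]. The factor is $1$, because $\chi_{\kappa^2g}=\chi_g/\kappa$. ∎

### 7.5 Proof of Theorem 3 and Corollary 2

We need two lemmas. The first is a standard consequence of [5, 25], which we include for completeness.

**Lemma 1.** *Negatively curved metrics on a surface with $u_{g_1}=u_{g_2}$ are homothetic.*

*Proof.* A geodesic current $\nu$ is an invariant Radon measure on the space of oriented geodesics of the universal cover. This space does not depend on the metric. For each $g_i$, the map $\nu\mapsto m_i^\nu=\nu\otimes dt$ is a linear homeomorphism onto the finite flow-invariant measures. It sends the current of a class $c$ to arc length on its closed geodesic.

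The functionals $\nu\mapsto\int\psi_i\,dm_i^\nu$ therefore agree on closed geodesics, and by (F1) they agree everywhere. By Abramov's formula for time changes, the quantity
$$\mathsf h(\nu)=|m_i^\nu|\;h\big(m_i^\nu/|m_i^\nu|\big)$$
is also independent of $i$, where $|\cdot|$ denotes total mass.

By (F2), the non-zero solutions of $\mathsf h(\nu)=\int\psi_i\,dm_i^\nu$ are exactly the positive multiples of the Liouville current $L_i$. Hence $L_2=\kappa L_1$ for some $\kappa>0$. The intersection number of $L_i$ with $c$ is $\ell_{g_i}(c)$ [25], so $\ell_{g_2}=\kappa\ell_{g_1}$. Apply (F3) to $\kappa^2g_1$ and $g_2$. ∎

The second lemma measures the failure of additivity when one more turn around a closed geodesic is added to a window. Expansions of this kind were developed for billiards in [1, 12], and the expansion of periods is used for flows in [13]. We prove the form we need.

**Lemma 2.** *Let $(S,g)$ be a negatively curved surface, let $a\in\pi_1(S)$ be primitive, and let $b\notin\langle a\rangle$. Put $\mu=e^{u_g(a)}$. For a function $f$ on conjugacy classes put*
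$$D_nf=f(ba^{n+1})-f(ba^n)-f(a).$$
*Then $\mu^nD_n\ell_g$ converges to a non-zero limit, and $D_nu_g=O(n\mu^{-n})$.*

*Proof.* **Coordinates.** Let $\Sigma\subset T^1S$ be a small transversal disc centered on the periodic orbit of $a$. Let $\lambda$ be the restriction of the contact form to $\Sigma$. The contact form is invariant and equals $1$ on the generator of the flow. So any smooth map $R(z)=\phi^{\tau(z)}(z)$ between open subsets of $\Sigma$ satisfies
$$R^*\lambda-\lambda=d\tau.\tag{4}$$

In particular, the local return map $F$ preserves the area form $d\lambda$. Its eigenvalues at the center are $\mu^{\pm1}$. They are positive because $S$ is orientable and non-zero stable and unstable Jacobi fields never vanish. The Moser–Sternberg normal form [21, 29] gives smooth coordinates with $d\lambda=dx\wedge dy$ in which
$$F(x,y)=\big(x\Lambda(xy),\,y/\Lambda(xy)\big)$$
on a small square $Q$ centered at the origin. Here $\Lambda$ is smooth, $\Lambda>1$, and $\Lambda(0)=\mu$.

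**The excursion.** Let $\tilde Q$ be a lift of $Q$ centered on the axis of $a$, and let $a^-,a^+$ be the repelling and attracting endpoints of this axis. Since $a$ is primitive and $b\notin\langle a\rangle$, the four points $a^\pm,ba^\pm$ are distinct.

Fix a large $m$. The geodesic from $a^-$ to $ba^+$ crosses $a^{-m}\tilde Q$ above a point $p=(x_*,0)$, and later crosses $ba^m\tilde Q$ above a point $(0,y_*)$. It is neither the axis of $a$ nor its translate by $b$, so $x_*y_*\ne0$.

Following the flow along this segment defines a smooth map $G=(G_1,G_2)$ near $p$, with $G(p)=(0,y_*)$. The weak stable and weak unstable bundles meet $T\Sigma$ in distinct lines, so
$$A:=\partial_xG_1(p)\ne0.$$
An orbit that makes this excursion and then $n$ local returns in $Q$ runs from $a^{-m}\tilde Q$ to $ba^{m+n}\tilde Q$. If it closes up, it is the closed geodesic of the class $c_n=ba^{n+2m}$.

**The periodic points.** Consider the equation
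$$G(X,w/X)=(w/Y,Y).$$
At $w=0$ it has the solution $(X,Y)=(x_*,y_*)$, where its Jacobian determinant in $(X,Y)$ is $-A\ne0$. It thus has a smooth solution $X(w),Y(w)$ for small $w$. The map $F^n$ sends $(w/Y,Y)$ to $(X,w/X)$ exactly when
$$w\Lambda(w)^n=X(w)Y(w).$$
Substitute $w=s\mu^{-n}$. The difference of the two sides converges to $s-x_*y_*$, locally uniformly in $s$. For large $n$ the intermediate value theorem gives a solution
$$w_n=(x_*y_*+o(1))\,\mu^{-n}.$$

Then $z_n=(w_n/Y(w_n),Y(w_n))$ is fixed by $G\circ F^n$. Its intermediate iterates stay in $Q$, because the absolute values of both coordinates are monotone along them. Also $F^nz_n=p+O(\mu^{-n})$.

**The length.** Let $\tau$ and $\sigma$ be the flight times of $F$ and $G$. Write $\lambda=x\,dy+dB$ and put
$$\tilde\tau=\tau+B-B\circ F,\qquad\tilde\sigma=\sigma+B-B\circ G.$$
The added terms cancel along a closed orbit, so
$$\ell_g(c_n)=\sum_{j=0}^{n-1}\tilde\tau(F^jz_n)+\tilde\sigma(F^nz_n).$$
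With $w=xy$, equation (4) gives
$$d\tilde\tau=F^*(x\,dy)-x\,dy=-w\,d\log\Lambda(w),\qquad d\tilde\sigma=G_1\,dG_2-x\,dy.$$
The first identity yields $\tilde\tau=\ell_g(a)+O(w^2)$. The second form equals $-x_*\,dy$ at $p$, so
$$\tilde\sigma\big(X(w),w/X(w)\big)=\tilde\sigma(p)-w+O(w^2).$$
Since $F$ preserves $w$, we conclude that
$$\ell_g(c_n)=n\ell_g(a)+\tilde\sigma(p)-(x_*y_*+o(1))\,\mu^{-n}.\tag{5}$$

**The expansion.** With $\beta=\Lambda'/\Lambda$ evaluated at $w=xy$, we have
$$DF^n(x,y)=\begin{pmatrix}\Lambda^n(1+n\beta w)&n\beta x^2\Lambda^n\\-n\beta y^2\Lambda^{-n}&\Lambda^{-n}(1-n\beta w)\end{pmatrix}.$$
At $z_n$ both $x$ and $w$ are $O(\mu^{-n})$, and $\Lambda^n=\mu^n+O(n)$. Hence $DF^n(z_n)=\operatorname{diag}(\mu^n,0)+O(n)$. Moreover $DG(F^nz_n)=DG(p)+O(\mu^{-n})$.

The matrix $D(G\circ F^n)(z_n)$ therefore has trace $A\mu^n+O(n)$, and its determinant is one. Its expanding eigenvalue has modulus $|A|\mu^n+O(n)$, so
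$$u_g(c_n)=n\,u_g(a)+\log|A|+O(n\mu^{-n}).\tag{6}$$

Taking consecutive differences in (5) and (6) proves the lemma. The limit of $\mu^nD_n\ell_g$ is $\mu^{2m}x_*y_*(1-\mu^{-1})\ne0$. ∎

*Proof of Theorem 3.* Form $\mathcal W$ for the $k$ geodesic flows, and let $C=\{tv:t>0,\ v\in\mathcal W\}$. This convex cone is an analogue of Benoist's limit cone [2]. Let $V$ be its linear span. The interior $C^\circ$ of $C$ in $V$ is dense in $C$. A linear combination of the $\ell_i$ and $u_i$ vanishes on $V$ exactly when it vanishes on all classes.

Put $\vec\chi=(\chi_1,\dots,\chi_k)$. By compactness of $\mathcal W$ we have $J=\vec\chi(C)$. Submersions are open maps, so it suffices to show that $\vec\chi$ is a submersion on a dense open subset of $C^\circ$.

By Lemma 1, each $u_i-u_j$ with $i\ne j$ is a non-zero linear form on $V$. Their product is a non-zero homogeneous polynomial, so it does not vanish identically on $C$. The rays through the vectors $v(c)$ with $c$ primitive are dense in $C$. Hence there is a primitive $a$ for which the numbers $\mu_i=e^{u_i(a)}$ are pairwise distinct. Fix $b\notin\langle a\rangle$ and define $D_n$ as in Lemma 2.

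For each $i$, at most one real number $t$ satisfies
$$\mu_i^nD_n(u_i-t\ell_i)\to0,$$
since two such numbers would give $\mu_i^nD_n\ell_i\to0$. Call it $t_i$, and put $t_i=0$ if there is none. As shown in Section 7.4, non-constant curvature implies that $\chi_i$ is not constant. So $u_i-t_i\ell_i$ is a non-zero form on $V$, and
$$U=\{v\in C^\circ:\chi_i(v)\ne t_i\text{ for all }i\}$$
is open and dense in $C^\circ$.

Fix $v\in U$. The differential of $\chi_i$ at $v$ is $f_i/\ell_i(v)$, where $f_i=u_i-\chi_i(v)\ell_i$. Suppose $\sum_i\alpha_if_i=0$ on $V$, with not all $\alpha_i$ zero. Then $\sum_i\alpha_iD_nf_i=0$ for every $n$.

Among the indices with $\alpha_i\ne0$, let $j$ have the smallest $\mu_j$. Lemma 2 gives $D_nf_i=O(n\mu_i^{-n})$, so
$$\alpha_j\,\mu_j^nD_nf_j=-\sum_{i\ne j}\alpha_i\,\mu_j^nD_nf_i\longrightarrow0.$$
This forces $\chi_j(v)=t_j$, contrary to $v\in U$. The differentials are therefore linearly independent at every point of $U$. ∎

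*Proof of Corollary 2.* By Proposition 1, the values of $\chi_{g_1}$ are dense in an interval, which is non-degenerate because $g_1$ has drift. So $I$ contains two distinct values, and the hypothesis shows that $\chi_{g_2}$ is not constant. Thus $g_2$ also has non-constant curvature.

If the metrics were not homothetic, Theorem 3 would give an open disc in $J\cap(I\times\mathbb R)$. The disc contains points $(s,t)$ and $(s',t')$ with $s<s'$ and $t>t'$. Approximating them by the exponents of two classes contradicts the hypothesis. ∎

### 7.6 Proof of Proposition 4

We have $\chi_g(a^m)=\chi_g(a)$ for every $m\ne0$. For negative $m$ this uses time reversal and preservation of volume. Thus $a$ and $b$ lie in no common cyclic group, and the four endpoints of their axes are distinct.

Fix a point $o$ in the universal cover. The Gromov products $(a^{-n}o\,|\,b^no)_o$ and $(b^{-n}o\,|\,a^no)_o$ are bounded in $n$. Join $o$, $a^no$ and $a^nb^no$ by two geodesic segments, and extend this path by the powers of $a^nb^n$. For large $n$ the result is a quasi-geodesic with constants independent of $n$. It therefore lies within a bounded distance of the axis of $a^nb^n$.

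Projecting the three points to that axis divides one period into two segments. Their endpoints are at bounded distance from those of two other segments: one of length $n\ell_g(a)$ on the axis of $a$, and one of length $n\ell_g(b)$ on the $a^n$-translate of the axis of $b$.

In pinched negative curvature, geodesic segments with boundedly close endpoints approach each other exponentially away from their ends, also in the unit tangent bundle. The integrals of a Hölder function along them thus differ by a bounded amount. Applied to $1$ and $\psi$, this gives
$$\ell_g(a^nb^n)=n\ell_g(a)+n\ell_g(b)+O(1),\qquad u_g(a^nb^n)=nu_g(a)+nu_g(b)+O(1).$$
Consequently
$$\chi_g(a^nb^n)=\frac{\ell_g(a)\chi_g(a)+\ell_g(b)\chi_g(b)}{\ell_g(a)+\ell_g(b)}+O(1/n).$$
The main term lies strictly between $\chi_g(a)$ and $\chi_g(b)$. Solving for $\ell_g(b)/\ell_g(a)$ gives (2). ∎
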